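\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\M}{\mathcal M}
\newcommand{\n}{\mathfrak n}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dd}{\mathrm d}

\title{\bf Arbitrary mixtures of Riesz distributions on a homogeneous cone
and exponential families invariant under the unipotent group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract}
Hassairi and Louati computed the variance function of the natural exponential
family generated by a Poisson mixture of Riesz distributions on real symmetric
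matrices. We treat every homogeneous cone and every mixing distribution on the
shape parameter. The mixture exists, as a probability on the closed cone,
exactly when the mixing distribution is carried by the Gindikin set. When the
mixture is not concentrated on a hyperplane, we obtain its domain of the means
and its variance function, and we show that this domain is the whole cone if
and only if the mixing distribution is steep. These families are invariant
under the unipotent triangular group. We determine all natural exponential
families with this invariance.

\smallskip\noindent
{\it Keywords:} Mixed distribution, Riesz distribution, homogeneous cone,
natural exponential family, variance function, unipotent group.}

\section{Introduction}

Let $\Omega$ be a homogeneous cone of rank $r$ in a Euclidean space $E$. The
Riesz distributions $R(s,I)$ with unit scale are probabilities on
$\overline\Omega$, indexed by a shape parameter $s$ which runs over the
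Gindikin set $\Xi\subset\R^r$ (see Gindikin \cite{G} and Ishi \cite{I0}). If
the shape is drawn at random from a distribution $\nu$, one obtains the mixture
\[
\mu_\nu=\int R(s,I)\,\nu(\dd s).
\]
One would like to describe the natural exponential family generated by
$\mu_\nu$ in terms of $\nu$.

When $\nu$ is a point mass, the variance function is due to Hassairi and Lajmi
\cite{HLa} for symmetric cones, and to Graczyk, Ishi and Ko{\l}odziejek
\cite{GIK} for homogeneous cones. Hassairi and Louati \cite{HL} considered real
symmetric matrices, the variables $s_i-\frac{i-1}2$ being independent and
Poisson. They related the mixture to Bessel functions, proved that the domain
of the means is $\Omega$, and computed the variance function. A gamma mixing
distribution was later studied on the same cone by Louati \cite{Lo}.

A related question is to recognize a family from its invariance under a group
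(see Letac \cite{L89} and Casalis \cite{C}). On an irreducible cone, the
families invariant under the triangular group are the Riesz families and their
images by $x\mapsto-x$ (see \cite{HLa} for symmetric cones, and Ishi and
Ko{\l}odziejek \cite{IK}, Theorem 3.5, for homogeneous cones). Mixing destroys
this invariance in general, but it preserves invariance under the subgroup $U$
of triangular matrices with unit diagonal. The orbits of $U$ in $\Omega$ have
codimension $r$, and $U$ contains no nontrivial homothety, whereas the proof in
\cite{IK} rests on both transitivity and homotheties.

In this paper the cone and the mixing distribution are arbitrary. The
components of $s$ may be dependent, and the Riesz distributions may be
singular. We first describe $\mu_\nu$, including its singular part, and show
that no mixing distribution which charges the complement of $\Xi$ can be used.
Provided that no $s_i$ vanishes almost surely, $\mu_\nu$ generates a natural
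exponential family. We determine its domain of the means, which is $\Omega$
exactly when $\nu$ is steep, and its variance function (Theorems \ref{means}
and \ref{var}). The variance functions of \cite{HL} and \cite{GIK} are the
Poisson case and the point mass case of one formula. We then find all the
natural exponential families on $E$ invariant under $U$, with no assumption on
their support (Theorem \ref{class}). Finally, among the families whose domain
of the means meets $\Omega$, we show that the form of our variance function
characterizes those generated by a $U$-invariant measure (Theorem \ref{conv}).

\section{The Riesz model on a homogeneous cone}

This section fixes the notation and collects the known facts that we use.

\subsection{Natural exponential families}

For a positive measure $\mu$ on a Euclidean space $E$, put
$L_\mu(\theta)=\int e^{\la\theta,x\ra}\mu(\dd x)$ and $k_\mu=\log L_\mu$, the
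value $+\infty$ being allowed. Let $\Theta(\mu)$ be the interior of
$\{L_\mu<\infty\}$. We write $\mu\in\M(E)$ if $\Theta(\mu)\neq\emptyset$ and no
affine hyperplane carries $\mu$. The probabilities
$e^{\la\theta,x\ra-k_\mu(\theta)}\mu(\dd x)$, $\theta\in\Theta(\mu)$, then form
the natural exponential family (NEF) $F=F(\mu)$ with basis $\mu$. The other
bases of $F$ are the measures $e^{\ell}\mu$ with $\ell$ affine.

The map $k'_\mu$ is a diffeomorphism of $\Theta(\mu)$ onto an open set $M_F$,
the domain of the means, which lies in the interior of the closed convex hull
of the support. Its inverse is denoted by $\psi_\mu$. On $M_F$, $\psi_\mu$ is
the gradient of the Legendre transform
$f_\mu(m)=\sup_\theta(\la\theta,m\ra-k_\mu(\theta))$. The variance function is
\[
V_F(m)=k''_\mu(\psi_\mu(m))=\psi'_\mu(m)^{-1}.
\]
Its restriction to any nonempty open subset of $M_F$ determines $F$. The image
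$gF$ of $F$ by $g\in GL(E)$ satisfies $M_{gF}=g(M_F)$ and
\begin{equation}\label{equiv}
V_{gF}(g(m))=g\circ V_F(m)\circ g^*,
\end{equation}
where $g^*$ is the adjoint of $g$. All this may be found in Letac \cite{L92}.
We write $x\otimes y$ for the operator $z\mapsto\la y,z\ra x$.

\subsection{Homogeneous cones}

We use Ishi's matrix realization (see \cite{I6}, or \cite{IK}, Section 3.1).
Split the real square matrices of size $n_1+\dots+n_r$ into blocks, and let
$c_i$ be the identity of the $i$th diagonal block, completed by zeros. For
$i<l$, let $\V_{li}$ be a linear space of matrices supported by the block
$(l,i)$. Assume that for $i<k<l$
\[
\V_{lk}\V_{ki}\subset\V_{li},\qquad \V_{li}\V_{ki}^{\top}\subset\V_{lk},
\]
and that $XX^\top=(X|X)c_l$ for $X\in\V_{li}$, where $(\cdot|\cdot)$ is a
scalar product on $\V_{li}$. Put $\widehat X=X+X^\top$. The space $E$ consists
of the matrices
\[
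x=\sum_i x_ic_i+\sum_{i<l}\widehat{x_{li}},\qquad x_i\in\R,\ x_{li}\in\V_{li},
\]
with $\la x,y\ra=\sum x_iy_i+2\sum(x_{li}|y_{li})$, and $\Omega$ is the set of
its positive definite elements. Every homogeneous cone is linearly isomorphic
to such an $\Omega$. Real symmetric matrices, with the trace scalar product,
correspond to $n_i=\dim\V_{li}=1$.

We identify $d\in\R^r$ with the diagonal element $\sum d_ic_i$. Inequalities,
logarithms and exponentials of vectors are taken coordinatewise, and
$w^{s}=\prod w_i^{s_i}$. We write $i\prec l$ if $i<l$ and $\V_{li}\ne0$. This
relation is transitive, since $|XY|=|X||Y|$ for $X\in\V_{lk}$, $Y\in\V_{ki}$.
An index $j$ is \emph{minimal} if there is no $i\prec j$. Set
\[
\n_i=\bigoplus_{l>i}\V_{li},\quad q_i=\dim\n_i,\quad \n=\bigoplus_i\n_i,\quad
U=I+\n,\quad \col_i(x)=\sum_{l>i}x_{li}\in\n_i .
\]
The triangular group $\mathcal T$ is generated by $U$ and the positive diagonal
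elements. It acts on $E$ by $v(x)=vxv^\top$. This action is simply transitive
on $\Omega$, and the adjoint action is simply transitive on the open dual cone
$\Omega^*$. Hence for $y\in\Omega^*$ there is a unique $u\in U$ such that
$u^*y$ is a positive diagonal element. We denote this element by $w(y)$. It is
continuous in $y$, and $w(g^*y)=w(y)$ for $g\in U$.

For $X\in\n$ put $X\cdot x=Xx+xX^\top$. Block multiplication gives, for
$X,Y\in\n_i$,
\begin{gather}
XY=0,\qquad X\cdot c_j=\mathbf 1_{i=j}\widehat X,\qquad
X\cdot\widehat Y=XY^\top+YX^\top,\label{r1}\\
(I+X)(x)=x+X\cdot x+x_iXX^\top,\qquad
\col_i\big((I+X)(x)\big)=\col_i(x)+x_iX.\label{r2}
\end{gather}
Moreover, for $w$ diagonal and $X\in\V_{li}$,
\begin{equation}\label{r3}
\la w,X\cdot x\ra=w_l\la\widehat X,x\ra .
\end{equation}
An element of $U$ is written $u=I+\sum\xi_i=(I+\xi_1)\cdots(I+\xi_r)$ with
$\xi_i=\sum_{l>i}\xi_{li}\in\n_i$, and
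\begin{equation}\label{chol}
u(d)=\sum_i d_i\big(c_i+\widehat{\xi_i}+\xi_i\xi_i^\top\big).
\end{equation}
Let $S=\{u(d):u\in U,\ d\in\R^r\}$. Reading \eqref{chol} column by column shows
that $x=u(d)$ determines $d$, which we denote by $\delta(x)$, as well as the
$\xi_i$ for which $d_i\neq0$. More precisely, put $J(d)=\{i:d_i\ne0\}$. Then
\eqref{chol} is a homeomorphism of $\{d:J(d)=J\}\times\bigoplus_{i\in J}\n_i$
onto $S_J=\{x\in S:J(\delta(x))=J\}$.

If $\col_j(x)=0$ for $j<i$ and $x_i\neq0$, then $I-\col_i(x)/x_i$ cancels
$\col_i(x)$ and leaves the preceding columns unchanged. This Gaussian
elimination diagonalizes $x$, unless it meets a nonzero column below a zero
diagonal entry. In particular $\overline\Omega=\{x\in S:\delta(x)\ge0\}$ and
$\Omega=\{x\in S:\delta(x)>0\}$.

\subsection{Riesz distributions}

For $d\in\R^r$ define $p(d)\in\R^r$ by
\[
p_l(d)=\frac12\sum_{i<l,\ d_i\neq0}\dim\V_{li},
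\]
and put $\rho=p(1,\dots,1)$. The Gindikin set is
$\Xi=\{\alpha+p(\alpha):\alpha\in[0,\infty)^r\}$. For $s\in\Xi$, the vector
$\alpha=\alpha(s)$ is found recursively from $\alpha_l=s_l-p_l(\alpha)$. This
recursion also shows that every $s\ge\rho$ is in $\Xi$.

Gindikin's theorem (see \cite{G}, \cite{I0}) says that $s\in\Xi$ if and only if
there is a positive measure $R_s$ with
\[
L_{R_s}(-y)=w(y)^{-s},\qquad y\in\Omega^*.
\]
The Riesz distribution with unit scale is $R(s,I)=e^{-\la I,x\ra}R_s$. A change
of scale amounts to taking the image by an element of $\mathcal T$ which does
not depend on $s$, so nothing is lost by fixing the scale. For real symmetric
matrices, $\rho_i=\frac{i-1}2$, $\delta_i=\Delta_i/\Delta_{i-1}$ is a ratio of
leading principal minors, and $w(y)^{-s}$ is the generalized power
$\Delta_s(y^{-1})$ used in \cite{HL}.

\section{The mixture of the Riesz distribution with respect to an arbitrary
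distribution}

We begin with the invariant measures on the orbits of $U$. For $d\in\R^r$, let
$\sigma_d$ be the image by \eqref{chol} of the measure
\[
\bigotimes_{i\in J(d)}\big(|d_i|/\pi\big)^{q_i/2}\,\dd\xi_i .
\]
For a positive measure $\eta$ on $\R^r$, put
$\sigma_\eta=\int\sigma_d\,\eta(\dd d)$. The Gaussian integral in the next
proposition is the one behind the Bartlett decomposition of the Riesz
distribution (see \cite{I0}, and Graczyk and Ishi \cite{GI}, Section 3.7).

\begin{prop}\label{orb}
i) The measure $\sigma_d$ is $U$-invariant. For $d\ge0$ and $y\in\Omega^*$,
\[
L_{\sigma_d}(-y)=w(y)^{-p(d)}e^{-\la w(y),d\ra}.
\]
ii) Let $\sigma$ be a $U$-invariant measure carried by $S$, finite on the
compact subsets of each $S_J$. Then $\sigma=\sigma_\eta$ for some $\eta$.
\end{prop}

\begin{proof}
In the coordinates of $S_J$, an element $g\in U$ fixes $d$ and sends $\xi_i$ to
$g(c_i+\xi_i)-c_i$. This is a transitive action on
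$W=\bigoplus_{i\in J}\n_i$ by affine maps of determinant one. So $\sigma_d$ is
invariant, and it suffices to compute its Laplace transform for $y=w$ diagonal.
By \eqref{chol},
\[
\la w,u(d)\ra=\la w,d\ra+\sum_{i<l}d_iw_l|\xi_{li}|^2,
\]
and integration in the $\xi_{li}$, $i\in J(d)$, gives i).

For ii), let $A$ be a relatively compact Borel subset of $\{d:J(d)=J\}$. Then
$\sigma(A\times\cdot)$ is an invariant Radon measure on the homogeneous space
$W$. Such a measure is unique up to a factor, so it is a multiple of Lebesgue
measure. The factor is countably additive in $A$. Hence the restriction of
$\sigma$ to $S_J$ is the product of a measure in $d$ by Lebesgue measure
on $W$.
\end{proof}

\subsection{The density and the singular part of the mixture}

For $\alpha>0$, let $G_\alpha(\dd z)=z^{\alpha-1}\dd z/\Gamma(\alpha)$ on
$(0,\infty)$, and let $G_0$ be the unit mass at $0$.

\begin{theorem}\label{dens}
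Let $\nu$ be a probability on $\Xi$. Then
\begin{equation}\label{mix}
\mu_\nu=e^{-\la I,x\ra}\sigma_\eta,\qquad
\eta=\int G_{\alpha_1(s)}\otimes\dots\otimes G_{\alpha_r(s)}\,\nu(\dd s),
\end{equation}
and $\mu_\nu(S_J)=\nu\{s:J(\alpha(s))=J\}$. The restriction of $\mu_\nu$ to
$\Omega$ has the density
\[
\frac{e^{-\la I,x\ra}}{\prod_i(2\pi\delta_i(x))^{q_i/2}}
\int_{s>\rho}\ \prod_{i=1}^r
\frac{\delta_i(x)^{s_i-\rho_i-1}}{\Gamma(s_i-\rho_i)}\ \nu(\dd s).
\]
The remaining mass $1-\nu(s>\rho)$ lies on $\partial\Omega$.
\end{theorem}

\begin{proof}
Let $s=\alpha+p(\alpha)$ and $\eta_s=\bigotimes G_{\alpha_i}$. For
$\eta_s$-almost every $d$ we have $J(d)=J(\alpha)$, hence $p(d)=p(\alpha)$. By
Proposition \ref{orb}, the Laplace transform of $\sigma_{\eta_s}$ at $-y$ is
$w(y)^{-p(\alpha)-\alpha}$. Thus $R_s=\sigma_{\eta_s}$, and this measure is
carried by $S_{J(\alpha)}$. Integration in $s$ gives the first two assertions.

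On $\Omega$, the change of variables \eqref{chol} is triangular, and the
Euclidean measure is $\dd x=\prod_i(\sqrt2\,d_i)^{q_i}\dd d_i\,\dd\xi_i$. Also
$\alpha(s)>0$ if and only if $s>\rho$, in which case $\alpha(s)=s-\rho$. The
density follows.
\end{proof}

If the $s_i-\rho_i$ are independent Poisson variables with means $\lambda_i>0$,
the integral over $s>\rho$ equals
\[
\prod_i e^{-\lambda_i}\sqrt{\lambda_i/\delta_i(x)}\
I_1\big(2\sqrt{\lambda_i\delta_i(x)}\big),
\]
where $I_1$ is the modified Bessel function. For real symmetric matrices we
recover the formula of \cite{HL}, Theorem 3.2. That formula therefore gives
only the absolutely continuous part of the mixture, of mass
$\prod(1-e^{-\lambda_i})$.

\subsection{The Laplace transform and the possible mixing distributions}

For $\theta\in I-\Omega^*$, put $t_\theta=-\log w(I-\theta)\in\R^r$. The
function $L_\nu(t_\theta)$ makes sense for every probability $\nu$ on $\R^r$.
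One might expect shapes in $\Xi$ to compensate for a small proportion of shapes
outside $\Xi$. This never happens.

\begin{theorem}\label{exist}
Let $\nu$ be a probability on $\R^r$. There is a probability $\mu$ on
$\overline\Omega$ such that
\begin{equation}\label{lap}
L_\mu(\theta)=L_\nu(t_\theta)\in(0,\infty]\qquad
\text{for all }\theta\in I-\Omega^*
\end{equation}
if and only if $\nu(\Xi)=1$. In that case $\mu=\mu_\nu$.
\end{theorem}

\begin{proof}
If $\nu(\Xi)=1$, then $\mu_\nu$ satisfies \eqref{lap} by Fubini's theorem. The
solution is unique because $L_\mu$ is finite on $-\Omega^*$.

Conversely, assume \eqref{lap} and put $\sigma=e^{\la I,x\ra}\mu$. The function
$L_\sigma(-y)=\int w(y)^{-s}\nu(\dd s)$ on $\Omega^*$ is invariant under the
$g^*$, $g\in U$, and finite on $I+\Omega^*$. So $\sigma$ is $U$-invariant. By
Proposition \ref{orb}, $\sigma=\sigma_\eta$ with $\eta$ on $[0,\infty)^r$.

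For $0\le i\le r$ and $\varepsilon\in\{0,1\}^i$, the numbers $p_j(\varepsilon)$
are defined for $j\le\min(i+1,r)$. Put
\[
A_\varepsilon=\{s:\sgn(s_j-p_j(\varepsilon))=\varepsilon_j,\ j\le i\},\qquad
D_\varepsilon=\{d:\sgn d_j=\varepsilon_j,\ j\le i\}.
\]
We prove by induction on $i$ that, for all $w\in(1,\infty)^r$,
\begin{equation}\label{peel}
\int_{A_\varepsilon}w^{-s}\nu(\dd s)
=\int_{D_\varepsilon}w^{-p(d)}e^{-\la w,d\ra}\eta(\dd d)<\infty .
\end{equation}
For $i=0$, both sides equal $L_\sigma(-w)$. Assume \eqref{peel} for some
$\varepsilon$ of length $i<r$. On $D_\varepsilon$, $p_{i+1}(d)$ has the
constant value $b=p_{i+1}(\varepsilon)$. Multiply \eqref{peel} by
$w_{i+1}^{\,b}$ and let $w_{i+1}\to\infty$. The right side decreases to the
contribution of $\{d_{i+1}=0\}$. The left side is thus bounded, and Fatou's
lemma gives $\nu(A_\varepsilon\cap\{s_{i+1}<b\})=0$. It then decreases to the
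contribution of $\{s_{i+1}=b\}$. These two contributions do not depend on
$w_{i+1}$, so \eqref{peel} holds for $(\varepsilon,0)$. By subtraction it holds
for $(\varepsilon,1)$.

For $i=r$, the $A_\varepsilon$ partition $\Xi$ and the $D_\varepsilon$
partition $[0,\infty)^r$. Summing \eqref{peel} gives
$\int_\Xi w^{-s}\nu(\dd s)=\int_{\R^r}w^{-s}\nu(\dd s)$. Hence $\nu(\Xi)=1$.
\end{proof}

\subsection{The variance function of $F(\mu_\nu)$}

In this subsection $\nu$ is a probability on $\Xi$ such that
\begin{equation}\label{H}
\nu(s_i>0)>0,\qquad 1\le i\le r.
\end{equation}
This condition is necessary for $\mu_\nu\in\M(E)$. Indeed, if $s_i=0$ almost
surely, then $L_{\mu_\nu}(\tau c_i)=1$ for $\tau<1$, so $x_i=0$ almost surely.
The measure $\nu$ itself may be concentrated on a hyperplane.

The set $\Theta(\nu)$ contains $(-\infty,0)^r$, and $k'_\nu>0$ on
$\Theta(\nu)$ by \eqref{H}. We call $\nu$ \emph{steep} if $|k'_\nu|\to\infty$
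along every sequence of $\Theta(\nu)$ which converges to a boundary point of
$\Theta(\nu)$. This holds in particular when $\Theta(\nu)=\R^r$.

For $m\in\Omega$, consider the function
\begin{equation}\label{min}
t\longmapsto k_\nu(t)+\sum_i\delta_i(m)e^{-t_i},\qquad t\in\R^r.
\end{equation}
It is lower semicontinuous, and strictly convex where it is finite. It tends to
$+\infty$ with $|t|$, since $k_\nu$ has an affine minorant with positive
slopes. It therefore has a unique minimizer, which we denote by $t(m)$.

\begin{theorem}\label{means}
Under \eqref{H}, $\mu_\nu$ is in $\M(E)$ and
$\Theta(\mu_\nu)=\{\theta\in I-\Omega^*:t_\theta\in\Theta(\nu)\}$. The domain
of the means of $F=F(\mu_\nu)$ is
\[
M_F=\{m\in\Omega:t(m)\in\Theta(\nu)\},
\]
and $\psi_{\mu_\nu}(m)=I-(u^{-1})^*e^{-t(m)}$ for $m=u(d)\in M_F$. Moreover,
$M_F=\Omega$ if and only if $\nu$ is steep.
\end{theorem}

\begin{proof}
Put $K(y)=k_{\mu_\nu}(I-y)=k_{\sigma_\eta}(-y)$ and $Y=I-\Theta(\mu_\nu)$. Both
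are invariant under the $g^*$, $g\in U$. By \eqref{lap},
\[
Y\cap\Omega^*=\{y\in\Omega^*:-\log w(y)\in\Theta(\nu)\}\neq\emptyset.
\]
The mean $m(y)=-K'(y)$ satisfies $m(y)=g(m(g^*y))$. Let $w=e^{-t}$ with
$t\in\Theta(\nu)$, and let $X\in\V_{li}$. By \eqref{r3}, the derivative of
$(I+\tau X)^*w$ at $\tau=0$ is $w_l\widehat X$. The invariance of $K$ then
gives $\la m(w),\widehat X\ra=0$, so $m(w)$ is diagonal. Since
$K(w)=k_\nu(-\log w)$, we obtain, whenever $u^*y=e^{-t}$,
\begin{equation}\label{mean}
m(y)=u(d),\qquad d_i=e^{t_i}\,\partial_ik_\nu(t)>0.
\end{equation}
The Jacobian matrix of $t\mapsto d$ is
$\operatorname{diag}(e^t)\big(\operatorname{diag}(k'_\nu(t))+k''_\nu(t)\big)$,
which is invertible. As $u$ is arbitrary, the means \eqref{mean} fill an open
set. Hence $\mu_\nu\in\M(E)$, and $M_F\subset\Omega$.

Suppose that $Y\not\subset\Omega^*$. Being convex, $Y$ contains a point
$y_0\in\partial\Omega^*$. Let $y\to y_0$ in $Y\cap\Omega^*$. Then
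$m(y)\to m(y_0)\in\Omega$, so the matrix $u$ in \eqref{mean} has a limit $u_0$.
Therefore $w(y)=u^*y$ tends to $u_0^*y_0\notin\Omega^*$. So $w(y)$ stays
bounded and one of its coordinates tends to $0$. By \eqref{H} and Fatou's
lemma, $e^{K(y)}=\int w(y)^{-s}\nu(\dd s)\to\infty$. This contradicts the
continuity of $K$ at $y_0$. Thus $Y\subset\Omega^*$, which gives
$\Theta(\mu_\nu)$.

A point $t$ minimizes \eqref{min} if and only if $(\delta_i(m)e^{-t_i})_i$ is a
subgradient of $k_\nu$ at $t$. For $t\in\Theta(\nu)$, this is the relation in
\eqref{mean} between $t$ and $d=\delta(m)$. The formulas for $M_F$ and
$\psi_{\mu_\nu}$ follow.

If $\nu$ is steep, then $k_\nu$ has no subgradient outside $\Theta(\nu)$ (see
Rockafellar \cite{R}, Theorem 26.1), so $M_F=\Omega$. If it is not, there are
$t^n\in\Theta(\nu)$ with $t^n\to t^0\in\partial\Theta(\nu)$ and
$k'_\nu(t^n)\to a\in\R^r$. By lower semicontinuity, $k_\nu(t^0)$ is finite and
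$a$ is a subgradient at $t^0$. With $e_i$ the $i$th basis vector of $\R^r$,
\eqref{H} gives $a_i\ge k_\nu(t^0)-k_\nu(t^0-e_i)>0$. The point
$m=\sum a_ie^{t^0_i}c_i$ of $\Omega$ then has $t(m)=t^0$, so it is not in
$M_F$.
\end{proof}

Let $\Pi_l$ be the orthogonal projection of $E$ onto
$\R c_l\oplus\bigoplus_{i<l}\widehat{\V_{li}}$. For $m=v(I)\in\Omega$ with
$v\in\mathcal T$, put
\[
m_{[l]}=v(c_l),\qquad \mathcal P_l(m)=v\circ\Pi_l\circ v^*.
\]
For real symmetric matrices, with $P(x)y=xyx$, this reads
\[
\mathcal P_l(m)=P(m_{[1]}+\dots+m_{[l]})-P(m_{[1]}+\dots+m_{[l-1]}).
\]

\begin{theorem}\label{var}
Let $\nu$ be a probability on $\Xi$ satisfying \eqref{H}, and let
$F=F(\mu_\nu)$. For all $m\in M_F$,
\begin{equation}\label{V}
V_F(m)=\sum_{l=1}^r\frac1{a_l}\,\mathcal P_l(m)
+\sum_{i,j=1}^r\frac{C_{ij}}{a_ia_j}\ m_{[i]}\otimes m_{[j]},
\end{equation}
where $a=k'_\nu(t)$, $C=k''_\nu(t)$, and $t=t(m)$ is the unique solution in
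$\Theta(\nu)$ of the equations
$e^{t_i}\partial_ik_\nu(t)=\delta_i(m)$, $1\le i\le r$.
\end{theorem}

When $\nu$ is the point mass at $s$, we have $a=s$ and $C=0$, and \eqref{V} is
the variance function of the Riesz family. The use of the Cholesky
decomposition of $m$ to reduce the problem to $r$ scalar equations comes from
\cite{HL}. In place of an explicit differentiation of the cumulant function, we
use the following consequence of invariance.

\begin{prop}\label{inv}
Let $\sigma\in\M(E)$ be $U$-invariant, let $F=F(\sigma)$, and let $d\in M_F$ be
diagonal and positive. Then $w=-\psi_\sigma(d)$ is diagonal. For every nonzero
$X\in\V_{li}$ we have $w_l>0$ and
\[
V_F(d)\widehat X=\frac{d_i}{w_l}\widehat X .
\]
The operator $V_F(d)$ also preserves the space of diagonal elements.
\end{prop}

\begin{proof}
The Legendre transform $f_\sigma$ is $U$-invariant, so
$\la\psi_\sigma(m),X\cdot m\ra=0$ on $M_F$. Since $X\cdot d=d_i\widehat X$, the
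element $w$ is diagonal. Differentiating the same identity at $d$ in the
direction $z$, and using \eqref{r3}, we get
\[
d_i\la\psi'_\sigma(d)z,\widehat X\ra=\la w,X\cdot z\ra=w_l\la\widehat X,z\ra .
\]
Hence $\psi'_\sigma(d)\widehat X=(w_l/d_i)\widehat X$. The assertions follow
because $\psi'_\sigma(d)=V_F(d)^{-1}$ is symmetric and positive definite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{var}]
By \eqref{mix}, $F$ has the $U$-invariant basis $\sigma_\eta$. Both sides of
\eqref{V} therefore transform as in \eqref{equiv} under $U$, and we may take
$m=d$ diagonal. Then $w=-\psi_{\sigma_\eta}(d)=e^{-t}$, and $w_i=a_i/d_i$ by
\eqref{mean}. By Proposition \ref{inv}, $V_F(d)$ is the multiplication by
$d_id_l/a_l$ on $\widehat{\V_{li}}$. On the diagonal elements its matrix is
\[
\frac{\partial^2}{\partial w_i\partial w_j}k_\nu(-\log w)
=\frac{C_{ij}+a_i\mathbf 1_{i=j}}{w_iw_j}
=d_id_j\Big(\frac{C_{ij}}{a_ia_j}+\frac{\mathbf 1_{i=j}}{a_i}\Big).
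\]
On the other hand, $m_{[i]}=d_ic_i$. The operator $\mathcal P_l(d)$ multiplies
$c_l$ by $d_l^2$ and $\widehat{\V_{li}}$ by $d_id_l$, and it vanishes on the
other blocks. This gives \eqref{V}.
\end{proof}

\begin{cor}
Let $b\in\R^r$, and let the $s_i-b_i$ be independent Poisson variables with
means $\lambda_i>0$. The mixture exists, in the sense of Theorem \ref{exist},
if and only if $b\ge\rho$. In that case $M_F=\Omega$ and
\[
V_F(m)=\sum_{i=1}^r\Big(\frac{\mathcal P_i(m)}{a_i}
+\frac{a_i-b_i}{a_i^2}\,m_{[i]}\otimes m_{[i]}\Big),\qquad
a_i=\frac{b_i}2+\sqrt{\frac{b_i^2}4+\lambda_i\delta_i(m)} .
\]
For $\tau>0$, the convolution power of order $\tau$ of the mixture exists if
and only if $\tau b\ge\rho$.
\end{cor}

\begin{proof}
If $b\ge\rho$, then $s\in\Xi$ almost surely. Conversely, take an atom $s\in\Xi$
of $\nu$ with $s_l=b_l$ and $s_i>\rho_i$ for $i\ne l$. Then $\alpha_i(s)>0$ for
$i<l$, so $b_l\ge\rho_l$. Here $\Theta(\nu)=\R^r$, $a_i=b_i+\lambda_ie^{t_i}$
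and $C=\operatorname{diag}(a-b)$. Thus $a_i(a_i-b_i)=\lambda_i\delta_i(m)$, and
Theorems \ref{means} and \ref{var} give $M_F$ and $V_F$.

A positive measure with Laplace transform $L_{\mu_\nu}^\tau$ on $I-\Omega^*$ is
a probability. It is carried by $\overline\Omega$, since its transform is
bounded on $-\Omega^*$. As $L_{\mu_\nu}^\tau$ is the function \eqref{lap} for
the parameters $(\tau b,\tau\lambda)$, the last assertion follows from the
first.
\end{proof}

For real symmetric matrices and $b=\rho$, this is the variance function of
\cite{HL}, Theorem 3.5, in a shorter form. For $r\ge2$, the J{\o}rgensen set of
that mixture is $[1,\infty)$.

The equality $M_F=\Omega$ does fail for other mixing distributions. Let the
$s_i\ge\rho_i$ be independent, with finite means and no exponential moment of
positive order. Then $\Theta(\nu)=(-\infty,0)^r$, and \eqref{mean} gives
$M_F=\{m\in\Omega:\delta_i(m)<\int s_i\,\nu(\dd s)\text{ for all }i\}$.

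\section{Exponential families invariant under the unipotent group}

A NEF $F$ is $U$-invariant if $gF=F$ for all $g\in U$. This is the case if $F$
has a basis $\sigma_\eta$, as the mixtures do. The general invariant family
involves finitely many further parameters, which we now introduce.

Given symmetric bilinear forms $Q_i$ on $\n_i$, define a function $Q$ on $S$ by
\[
Q(u(d))=\sum_id_iQ_i(\xi_i,\xi_i).
\]

\begin{prop}\label{compat}
The function $x\mapsto Q(g(x))-Q(x)$ is, for every $g\in U$, the restriction to
$S$ of a linear form if and only if
\begin{equation}\label{Q}
Q_j(X\xi,\xi)=Q_i\big(X,\col_i(\xi\xi^\top)\big)\qquad
\text{for all }j<i,\ X\in\n_i,\ \xi\in\n_j .
\end{equation}
In that case, for $X\in\n_i$,
\begin{equation}\label{incr}
Q\big((I+X)(x)\big)-Q(x)=2Q_i(X,\col_i(x))+x_iQ_i(X,X).
\end{equation}
\end{prop}

\begin{proof}
Let $X\in\n_i$ and $x=u(d)$. Replacing $u$ by $(I+\tau X)u$ adds $\tau X$ to
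$\xi_i$, adds $\tau X\xi_j$ to $\xi_j$ for $j<i$, and does not change the other
columns. By \eqref{chol},
$\col_i(x)=d_i\xi_i+\sum_{j<i}d_j\col_i(\xi_j\xi_j^\top)$. Therefore
\begin{multline*}
\frac{\dd}{\dd\tau}Q\big((I+\tau X)(x)\big)\Big|_{\tau=0}-2Q_i(X,\col_i(x))\\
=2\sum_{j<i}d_j\Big[Q_j(X\xi_j,\xi_j)
-Q_i\big(X,\col_i(\xi_j\xi_j^\top)\big)\Big].
\end{multline*}
If the increments of $Q$ are linear, the left side is linear in $x$. The right
side is quadratic in the $\xi_j$, so its differential at $x=I$ is zero. Both
sides then vanish, which gives \eqref{Q}.

Conversely, under \eqref{Q} the left side vanishes on $S$. Integrating along
the one-parameter group $I+\tau X$ and using \eqref{r2}, we get \eqref{incr},
which is linear in $x$. It remains to note that the sets $I+\n_i$ generate $U$.
\end{proof}

By a \emph{character} we mean a linear form $\chi$ on $\n$ which vanishes on
all products $XY$. Then $g\mapsto\chi(g-I)$ is a homomorphism from $U$ to $\R$.
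The products are spanned by the elements $XY=[X,Y]$ with $X\in\V_{lk}$,
$Y\in\V_{ki}$, so it is equivalent to ask that $\chi$ vanish on commutators.

An \emph{admissible pair} $(\chi,Q)$ consists of forms $Q_i$ satisfying
\eqref{Q}, and of characters $\chi_0,\chi_1,\dots,\chi_r$ such that $\chi_j=0$
for each nonminimal $j\ge1$. These pairs form a finite dimensional linear
space. For $x\in E$ put $\chi_x=\chi_0+\sum_{j\ge1}x_j\chi_j$. If $j$ is
minimal, then $c_jg=c_j$ for $g\in U$, so $x_j$ is $U$-invariant. Hence
$\chi_{g(x)}=\chi_x$. Define
\begin{gather*}
\Phi(u(d))=\sum_{i\in J(d)}\big(\chi_d(\xi_i)+d_iQ_i(\xi_i,\xi_i)\big),\\
Z_\chi=\{d\in\R^r:\chi_d\text{ vanishes on }\n_i\text{ whenever }d_i=0\}.
\end{gather*}
The function $\Phi$ is continuous on each $S_J$. For $d\in Z_\chi$ we have
$\Phi(u(d))=\chi_d(u-I)+Q(u(d))$. Thus, if $x\in S$ and $\delta(x)\in Z_\chi$,
\begin{equation}\label{Phi}
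\Phi(g(x))-\Phi(x)=\chi_x(g-I)+Q(g(x))-Q(x),\qquad g\in U.
\end{equation}

\subsection{The classification}

\begin{theorem}\label{class}
A NEF on $E$ is $U$-invariant if and only if it has a basis of the form
\[
e^{\Phi(x)}\sigma_\eta(\dd x),
\]
where $\Phi$ comes from an admissible pair $(\chi,Q)$ and $\eta$ is a positive
measure carried by $Z_\chi$. For every admissible pair, there is such an $\eta$
for which $e^\Phi\sigma_\eta\in\M(E)$.
\end{theorem}

\begin{proof}
Let $\mu=e^\Phi\sigma_\eta$ be in $\M(E)$. By \eqref{Phi}, Proposition
\ref{compat} and the invariance of $\sigma_\eta$, there is for each $g\in U$ an
affine function $\ell(g,\cdot)$ such that
\begin{equation}\label{quasi}
\int\varphi(x)\,\mu(\dd x)=\int\varphi(g(x))\,e^{\ell(g,x)}\mu(\dd x)
\qquad\text{for all Borel }\varphi\ge0.
\end{equation}
This says that $F(\mu)$ is invariant. For the last assertion, take for $\eta$
the Lebesgue measure on $[1,2]^r$. Then $\mu$ has a density on $\Omega$. For
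$\tau$ large, $e^{\Phi(x)-\tau\la I,x\ra}$ has Gaussian decay in the $\xi_i$,
uniformly in $d\in[1,2]^r$. So $\Theta(\mu)$ contains $-\tau I-\Omega^*$.

Conversely, let $F=F(\mu)$ be invariant. Then \eqref{quasi} holds with a unique
affine $\ell(g,\cdot)$. As in Casalis \cite{C}, uniqueness gives the cocycle
relation
\begin{equation}\label{coc}
\ell(gu,x)=\ell(g,u(x))+\ell(u,x).
\end{equation}
We determine first $\ell$, and then $\mu$.

\medskip\noindent\emph{Step 1. Infinitesimal relations.}
Write $\ell(g,x)=\la a,x\ra+b$. Then \eqref{quasi} gives
$k_\mu(\theta)=k_\mu(g^*\theta+a)+b$. Taking Legendre transforms,
\begin{equation}\label{leg}
\ell(g,m)=f_\mu(m)-f_\mu(g(m)),\qquad m\in M_F.
\end{equation}
As $M_F$ is open and invariant, $\ell$ is smooth. Write its derivative at $g=I$
in the direction $X\in\n$ as
\[
\dot\ell(X,x)=\chi_0(X)+B(X,x),
\]
with $\chi_0$ linear and $B$ bilinear. By \eqref{leg}, for $m\in M_F$ and
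$z\in E$,
\begin{equation}\label{der}
\begin{aligned}
\dot\ell(X,m)&=-\la\psi_\mu(m),X\cdot m\ra,\\
B(X,z)&=-\la\psi'_\mu(m)z,X\cdot m\ra-\la\psi_\mu(m),X\cdot z\ra .
\end{aligned}
\end{equation}
Since $\psi'_\mu(m)$ is symmetric,
$B(X,Y\cdot m)-B(Y,X\cdot m)=\dot\ell([X,Y],m)$. Both sides are affine in $m$.
Comparing their constant and linear parts, we see that $\chi_0$ is a character
and that
\begin{equation}\label{C}
B(X,Y\cdot x)-B(Y,X\cdot x)=B([X,Y],x),\qquad x\in E .
\end{equation}
Multiplying $\mu$ by $e^{\la\theta_0,x\ra}$ adds $\la\theta_0,X\cdot x\ra$ to
$B(X,x)$. By \eqref{r1}, we can thus choose the basis $\mu$ so that
\begin{equation}\label{norm}
B(X,c_i)=0\qquad\text{for all }i\text{ and }X\in\n_i .
\end{equation}

\medskip\noindent\emph{Step 2. Convexity excludes cubic terms.}
Let $X\in\n_i$. By \eqref{coc}, the derivative of $\ell(I+\tau X,x)$ in $\tau$
is $\dot\ell(X,(I+\tau X)(x))$. With \eqref{r2} this gives
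\begin{equation}\label{cubic}
\ell(I+\tau X,x)=\tau\dot\ell(X,x)+\frac{\tau^2}2B(X,X\cdot x)
+\frac{\tau^3}3x_iB(X,XX^\top).
\end{equation}
Fix $\theta\in\Theta(\mu)$ and $m\in M_F$ with $m_i\neq0$. By \eqref{leg},
\[
\ell(g,m)\le f_\mu(m)+k_\mu(\theta)-\la\theta,g(m)\ra .
\]
For $g=I+\tau X$, the right side has degree at most two in $\tau$. Hence
$B(X,XX^\top)=0$.

The trilinear form $B(X,Y\cdot\widehat Z)$ on $\n_i$ is symmetric in $(Y,Z)$ by
\eqref{r1}, and in $(X,Y)$ by \eqref{C}. It vanishes for $X=Y=Z$, so it is
zero. If $i\prec j$, take for $Y=Z$ a unit vector of $\V_{ji}$. Then
$Y\cdot\widehat Y=2c_j$, and we get
\begin{equation}\label{below}
B(X,c_j)=0\qquad\text{for }X\in\n_i,\ i\prec j .
\end{equation}

\medskip\noindent\emph{Step 3. The characters.}
Put $\chi_j=B(\cdot,c_j)$ for $1\le j\le r$.

Suppose that $j$ is not minimal. Choose $k\prec j$ and a unit vector
$Y\in\V_{jk}$. Let $X\in\V_{li}$ be nonzero. If $i=j$ or $i\prec j$, then
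$\chi_j(X)=0$ by \eqref{norm} and \eqref{below}. Otherwise $i\notin\{j,k\}$,
and $l\ne k$ by transitivity. Thus $XY=YX=0$ and $X\cdot\widehat Y=0$. Now
\eqref{C} with $x=\widehat Y$ gives $2\chi_j(X)=0$. So $\chi_j=0$.

Suppose that $j$ is minimal. Let $X\in\V_{lk}$ and $Y\in\V_{ki}$ be nonzero, so
that $k\neq j$. If $i=j$, then $\chi_j(XY)=0$ by \eqref{norm}. If $i\ne j$,
then $X\cdot c_j=Y\cdot c_j=0$, and $\chi_j(XY)=0$ by \eqref{C}. So $\chi_j$ is
a character.

\medskip\noindent\emph{Step 4. The quadratic forms.}
The function $\ell_1(g,x)=\ell(g,x)-\chi_x(g-I)$ also satisfies \eqref{coc}.
Its derivative at $g=I$ vanishes when $x$ is diagonal. Hence the homomorphism
$\ell_1(\cdot,0)$ is zero, and $\ell_1$ is linear in $x$. Likewise,
$\ell_1(\cdot,c_j)$ is a homomorphism with zero derivative on the connected
group $\{g\in U:gc_j=c_j\}$, so it vanishes there.

For $u=I+\sum\xi_i$, the element $(I-\xi_j)u$ belongs to this group. By
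\eqref{coc}, \eqref{cubic} and Step 2,
\[
\ell_1(u,c_j)=\ell_1(I+\xi_j,c_j)=\tfrac12B(\xi_j,\widehat{\xi_j}).
\]
Let $Q_j$ be the symmetric bilinear form associated with this quadratic form in
$\xi_j$. Then $\ell_1(u,d)=Q(u(d))$, and by \eqref{coc},
$\ell_1(g,x)=Q(g(x))-Q(x)$ on $S$. By Proposition \ref{compat}, the pair
$(\chi,Q)$ is admissible. On $S$, the function $\ell(g,x)$ equals the right
side of \eqref{Phi}. Formula \eqref{incr} then gives, on $\Omega$ and hence for
all $z\in E$,
\begin{equation}\label{quad}
\ell(I+\tau X,z)=\tau\dot\ell(X,z)+\tau^2z_iQ_i(X,X),\qquad X\in\n_i .
\end{equation}

\medskip\noindent\emph{Step 5. The orbits which carry $\mu$.}
Fix $\theta\in\Theta(\mu)$ and put $H_x(g)=\ell(g,x)+\la\theta,g(x)\ra$. This
is a polynomial on the affine space $U$, by \eqref{coc}, \eqref{quad} and the
factorization $g=(I+\xi_1)\cdots(I+\xi_r)$. By \eqref{quasi},
$\int e^{H_x(g)}\mu(\dd x)=L_\mu(\theta)$ for all $g$. Fubini's theorem shows
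that, for $\mu$-almost every $x$,
\[
\int_Ue^{H_x(g)}(1+|g|)^{-\dim U-1}\dd g<\infty .
\]
Fix such an $x$. The gradient of $H_x$ grows polynomially. So there are
$c\in(0,1)$ and $\kappa>0$ such that $H_x\ge H_x(g)-1$ on the ball of centre
$g$ and radius $c(1+|g|)^{-\kappa}$, for every $g$. Restricting the integral to
this ball gives a constant $C_x$ with
\begin{equation}\label{log}
H_x(g)\le C_x\log(2+|g|),\qquad g\in U.
\end{equation}

Let $z=u(x)$ be any point of the orbit of $x$ with $z_i=0$, and let $X\in\n_i$.
By \eqref{coc}, \eqref{quad} and \eqref{r2},
\[
H_x\big((I+\tau X)u\big)
=H_x(u)+\tau\big(\dot\ell(X,z)+\la\theta,X\cdot z\ra\big).
\]
By \eqref{log}, the coefficient of $\tau$ is zero. We apply this to finitely
many $\theta\in\Theta(\mu)$ which affinely span $E$. For $\mu$-almost every
$x$, we conclude that
\[
z\in U(x),\ z_i=0\quad\Longrightarrow\quad
X\cdot z=0\ \text{ and }\ \dot\ell(X,z)=0\ \text{ for all }X\in\n_i .
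\]
By \eqref{r3} with $w=I$, the first equality gives $\col_i(z)=0$. Gaussian
elimination therefore never fails, and $x\in S$. Taking $z=d=\delta(x)$, the
second equality says that $\chi_d$ vanishes on $\n_i$ whenever $d_i=0$. Thus
$\mu$ is carried by $\{x\in S:\delta(x)\in Z_\chi\}$.

\medskip\noindent\emph{Step 6. Conclusion.}
On this invariant set, $\ell(g,x)=\Phi(g(x))-\Phi(x)$ by Step 4 and
\eqref{Phi}. By \eqref{quasi}, the measure $e^{-\Phi}\mu$ is $U$-invariant. It
is finite on the compact subsets of each $S_J$, since $\mu$ is locally finite
and $\Phi$ is continuous on $S_J$. Proposition \ref{orb} gives
$e^{-\Phi}\mu=\sigma_\eta$, and $\eta$ is carried by $Z_\chi$.
\end{proof}

In the setting of \cite{HL}, the parameters can be listed.

\begin{cor}
A NEF on the real symmetric matrices of order $r$ is $U$-invariant if and only
if it has a basis
\[
\exp\Big(\sum_{i=1}^{r-1}(\beta_i+\gamma_id_1)\,u_{i+1,i}\Big)
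\sigma_\eta(\dd x),\qquad x=udu^\top,
\]
where $\beta_i,\gamma_i\in\R$ and, for each $i<r$, $\eta$ gives no mass to the
set $\{d_i=0,\ \beta_i+\gamma_id_1\neq0\}$.
\end{cor}

\begin{proof}
The only minimal index is $1$, and the characters are the linear combinations
of the subdiagonal entries. Identify $\n_j$ with the span of
$e_{j+1},\dots,e_r$ in $\R^r$. After division by the $i$th coordinate of $\xi$,
condition \eqref{Q} reads $Q_j(X,\xi)=Q_i(X,\xi')$, where $\xi'$ is the
projection of $\xi$ on the span of $e_{i+1},\dots,e_r$. For $j<i<l$, this gives
$Q_j(e_l,e_i)=0$ and $Q_j(e_l,e_l)=Q_i(e_l,e_l)$. Hence
$Q(x)=\la\omega,x\ra-\la\omega,\delta(x)\ra$ for some diagonal $\omega$. The
first term is removed by a change of basis, and the second is absorbed
in $\eta$.
\end{proof}

The exponential factor cannot be dropped. For $r\ge3$ and $X$ the matrix unit
in position $(3,2)$, the number $B(X,c_1)=\gamma_2$ does not depend on the
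basis, since $X\cdot c_1=0$. If $\gamma_2\ne0$, no basis is invariant under
$U$, even up to constant factors. This cannot happen for a group which contains
a nontrivial homothety (see \cite{IK}, Theorem 2.1).

\subsection{Characterization by the form of the variance function}

The coefficients in \eqref{V} depend on $m$ only through $\delta(m)$. We end by
finding all the families whose variance function has this form.

\begin{theorem}\label{conv}
Let $F$ be a NEF on $E$ such that $M_F\cap\Omega\ne\emptyset$. The following
are equivalent.

i) There are real functions $h_l$ and $A_{ij}$ such that, on a nonempty open
subset of $M_F\cap\Omega$,
\begin{equation}\label{shape}
V_F(m)=\sum_lh_l(\delta(m))\,\mathcal P_l(m)
+\sum_{i,j}A_{ij}(\delta(m))\ m_{[i]}\otimes m_{[j]} .
\end{equation}

ii) $F=F(\sigma_\eta)$ for a positive measure $\eta$ on $\R^r$.

\noindent In that case a formula \eqref{shape} holds on the whole of
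$M_F\cap\Omega$.
\end{theorem}

\begin{proof}
Assume ii), and let $d\in M_F$ be diagonal and positive. With $w$ as in
Proposition \ref{inv}, put $h_l(d)=1/(d_lw_l)$ if $l$ is not minimal, and
$h_l(d)=0$ otherwise. Then \eqref{shape} holds at $d$ on each
$\widehat{\V_{li}}$, and the $A_{ij}(d)$ can be chosen to match $V_F(d)$ on the
diagonal elements. By \eqref{equiv}, the formula extends to $M_F\cap\Omega$.

Assume i) on an open set $O$. If $g\in U$ is close to $I$, then $O\cap g(O)$ is
not empty, and $V_{gF}=V_F$ there by \eqref{equiv} and \eqref{shape}. Hence
$gF=F$. As $U$ is connected, $F$ is $U$-invariant. It follows that
\eqref{shape} also holds at $d=\delta(m)\in M_F$, for a fixed $m\in O$. So
there is a diagonal element $b$ such that, for any basis $\mu$ of $F$,
\[
\psi'_\mu(d)\widehat X=\frac{b_l}{d_i}\widehat X,\qquad X\in\V_{li}.
\]
Put $\theta_0=\psi_\mu(d)+b$. By \eqref{der} and \eqref{r3},
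\[
B(X,z)=-\la\theta_0,X\cdot z\ra,\qquad
\dot\ell(X,d)=-\la\psi_\mu(d),X\cdot d\ra=-\la\theta_0,X\cdot d\ra .
\]
Hence $\dot\ell(X,z)=-\la\theta_0,X\cdot z\ra$ for all $z\in E$. For the basis
$e^{\la\theta_0,x\ra}\mu$ we thus have $\dot\ell=0$, and then $\ell=0$ by
\eqref{coc} and \eqref{cubic}. This basis is $U$-invariant. It is carried by
$S$, by Step 5 of the proof of Theorem \ref{class}. Proposition \ref{orb} shows
that it is of the form $\sigma_\eta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{C} Casalis, M. Familles exponentielles naturelles sur $\R^d$
invariantes par un groupe. Internat. Statist. Rev. 59 (1991), 241--262.

\bibitem{G} Gindikin, S.G. Invariant generalized functions in homogeneous
domains. Funkcional. Anal. i Prilo\v{z}en. 9 (1) (1975), 56--58.

\bibitem{GI} Graczyk, P., Ishi, H. Riesz measures and Wishart laws associated
to quadratic maps. J. Math. Soc. Japan 66 (2014), 317--348.

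\bibitem{GIK} Graczyk, P., Ishi, H., Ko{\l}odziejek, B. Wishart laws and
variance function on homogeneous cones. Probab. Math. Statist. 39 (2019).
arXiv:1802.02352.

\bibitem{HLa} Hassairi, A., Lajmi, S. Riesz exponential families on symmetric
cones. J. Theoret. Probab. 14 (2001), 927--948.

\bibitem{HL} Hassairi, A., Louati, M. Mixture of the Riesz distribution with
respect to the multivariate Poisson. arXiv:0901.1390 (2009).

\bibitem{I0} Ishi, H. Positive Riesz distributions on homogeneous cones.
J. Math. Soc. Japan 52 (2000), 161--186.

\bibitem{I6} Ishi, H. On symplectic representations of normal $j$-algebras and
their application to Xu's realizations of Siegel domains. Differential Geom.
Appl. 24 (2006), 588--612.

\bibitem{IK} Ishi, H., Ko{\l}odziejek, B. Characterization of the Riesz
exponential family on homogeneous cones. Colloq. Math. 158 (2019).
arXiv:1605.03896.

\bibitem{L89} Letac, G. A characterization of the Wishart exponential families
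by an invariance property. J. Theoret. Probab. 2 (1989), 71--86.

\bibitem{L92} Letac, G. Lectures on Natural Exponential Families and Their
Variance Functions. Monografias de Matem\'atica 50, IMPA, Rio de Janeiro (1992).

\bibitem{Lo} Louati, M. Mixture of the Riesz distribution with respect to the
generalized multivariate gamma distribution. J. Korean Statist. Soc. 42 (2013).

\bibitem{R} Rockafellar, R.T. Convex Analysis. Princeton University Press,
Princeton (1970).

\end{thebibliography}
\end{document}
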